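# How Short Can Exploration Be? Online Experimental Design with Perishable Resources

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform matches randomly arriving customers to slots that expire every cycle. The reward is an unknown bilinear function of $M$ customer features and $N$ resource features. We ask how many cycles the platform must explore before it can estimate this function.

**Academic / Practical Relevance:** Exploring with fixed routing probabilities can take $\ln(MN)$ times longer than necessary. The design methods that avoid this logarithm choose their samples freely or see them in advance. A platform can do neither.

**Methodology:** We treat information as a matrix-valued inventory, and route customers so that the inverse of the inventory is a matrix supermartingale.

**Results:** Under a polylogarithmic size condition, the shortest exploration phase that identifies the reward has $(1+o(1))\max\{N/\rho_x,M/\rho_y\}$ cycles, both online and with hindsight. Here $\rho_x$ and $\rho_y$ are the matroid strengths of demand and capacity. More generally, take any well-spread fluid plan with information matrix $\Sigma$ per cycle. In $K$ cycles our algorithm collects at least $((1-o(1))\sqrt K-\sqrt\kappa)^2\Sigma$, where $\kappa$ is an explicit lag. This is the rate of a Gaussian design, and in the worst case hindsight cannot improve it.

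**Managerial Implications:** The time needed to identify the reward is set by the tighter of two bottlenecks, which can be computed separately. To first order, perishability and irrevocable booking add nothing to it.

**Key words:** Online matching, Experimental design, Analysis of algorithms

## 1. Introduction

Pan, Song, Zhao, and Truong (2020) model an appointment platform that must learn which physicians suit which patients. Their Two-Phase algorithm opens with an exploration phase, whose purpose is to collect a sample matrix of full rank. They give a routing rule and a phase length that suffices for it. We ask how short this phase can be under any rule, and how accurate an estimate a short phase can deliver.

Two counts give lower bounds. Every direction of the customer feature space must be observed $N$ times, and every direction of the resource feature space $M$ times. There are reasons to doubt that these counts can be met. Customers come one at a time, a patient of a rare kind may arrive after the physician who needs her is booked, and an unused slot is lost. Indeed, we show that fixed routing probabilities can lose a factor $\ln(MN)$, and that greedily raising the rank can lose a factor $1+1/e$.

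Nevertheless, the larger of the two counts is asymptotically attainable online. We deduce this from a stronger result about the smallest eigenvalue. A $K\times\kappa$ Gaussian matrix has smallest singular value about $\sqrt K-\sqrt\kappa$ (Bai and Yin 1993). We obtain the same expression for arbitrary features, including sparse and categorical ones. The guarantee holds even when each physician has a single slot per cycle, demand only just matches capacity, and the arrival mix varies arbitrarily within the cycle.

These results matter when there are many parameters relative to the capacity of one cycle. They concern the exploration phase only, and we make no claim about regret over a longer horizon.

## 2. Literature review

Three lines of work are relevant, and Table 1 compares them.

### 2.1. Exploration with random contexts

Pan et al. (2020) route customers with probabilities that are fixed in advance. Zanette, Dong, Lee, and Brunskill (2021) design a fixed exploration policy for linear contextual bandits without capacities. Their analysis uses matrix concentration and needs regularization of order $\log d$ in dimension $d$. Proposition 1 shows that fixed routing cannot avoid a logarithm.

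### 2.2. Discrete experimental design

The barrier method of Batson, Spielman, and Srivastava (2012) removes this logarithm when samples can be chosen freely. Lee and Sun (2018) randomize the method by sampling according to a resolvent. The closest result to our Theorem 2 is due to Chkifa and Dolbeault (2024), who obtain the factor $(1-r^{-1/2})^2$ for weighted least squares at oversampling ratio $r$. Their points can be drawn on demand, without arrival or capacity constraints.

Kadison–Singer partitions (Marcus, Spielman, and Srivastava 2015) use all the given vectors and can now be found in polynomial time (Ezeunala and Jiang 2026; Jadbabaie, Saberi, and Sra 2026). They are offline and lose a constant factor in sample size.

We take resolvent sampling from this literature. Our sampling factor $1+z^\top Rz$ is also the determinant ratio behind volume sampling (Dereziński, Warmuth, and Hsu 2022). The new step is to control the whole resolvent, not just its trace, with the help of a floor on its inverse. This keeps the requests made of each customer and each slot feasible.

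### 2.3. Packing bases and online rounding

With exactly $N$ independent resource types, full rank means that each resource receives a spanning set of customers. Edmonds (1965) characterizes offline packings of bases by the strength. For adversarial arrivals without capacities, the known online guarantees lose a logarithm if the strength is known (Călinescu, Chekuri, and Vondrák 2009) and a squared logarithm otherwise (Chandrasekaran, Chekuri, and Zhu 2025).

One slot per resource per cycle is the constraint in Rota's basis conjecture. Montgomery and Sauermann (2025) prove that conjecture asymptotically, offline. Bollen and Draisma (2015) study an online version in which a whole basis is seen before any of it is placed. These results concern rank alone, and their input models are not comparable with ours.

Within a cycle, we divide a slot's booking probability by the probability that it is still empty. This device comes from online rounding, as in Cohen and Wajc (2018).

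| Work | Input | Capacity per cycle | Guarantee | Loss in samples |
|---|---|---|---|---|
| Pan et al. | Poisson | Yes | Rank | At least logarithmic |
| Chandrasekaran et al. | Adversarial | No | Rank | Polylogarithmic |
| Montgomery and Sauermann | Offline | Yes | Rank | $1+o(1)$ |
| Ezeunala and Jiang | Offline | No | Both extreme eigenvalues | Constant |
| Chkifa and Dolbeault | Free choice | No | Smallest eigenvalue | None |
| This paper | Poisson | Yes | Smallest eigenvalue | $1+o(1)$ |

Table 1. Worst-case guarantees in related models.

## 3. Problem formulation

### 3.1. Model

We use the model of Pan et al. (2020) with recurrent arrival rates, as in their analysis of exploration. A cycle has length one, and exploration lasts $K$ cycles.

Customers of type $i=1,\dots,I$ arrive as independent Poisson processes with known bounded rates $\lambda_i(t)=\lambda_i(t+1)$. Put $\lambda_i=\int_0^1\lambda_i(t)\,dt>0$ and $\Lambda=\sum_i\lambda_i$. We describe a customer by $\omega=(i,t)$, where $t\in[0,1)$ is her arrival time within the cycle. We write $\int f\,d\lambda=\sum_i\int_0^1 f(i,t)\lambda_i(t)\,dt$.

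Resource $j=1,\dots,J$ offers $c_j\ge1$ slots per cycle. We number the slots of a cycle $s=1,\dots,S$, where $S=\sum_jc_j$, and let $j(s)$ be the resource of slot $s$. Each customer must immediately be rejected or booked into an empty slot of the current cycle. A longer booking window can only help, and the lower bounds in Theorems 1 and 3 hold for every window.

Booking $\omega$ into $s$ reveals $\beta^\top z_s(\omega)$ plus independent $N(0,\sigma^2)$ noise. The bounded feature map $z_s(\omega)\in\mathbb R^d$ is known and $\beta$ is unknown. The collected information is
$$G=\sum_{\text{bookings}}zz^\top .$$
Our algorithm does not look at rewards. Hence, given the bookings, the least-squares estimate has law $N(\beta,\sigma^2G^{-1})$ whenever $G$ is nonsingular.

In the *bilinear model*, $z_s(i,t)=x_i\otimes y_{j(s)}$, where the $x_i$ span $\mathbb R^M$ and the $y_j$ span $\mathbb R^N$. Pan et al. include the service delay as one more feature. Once the bilinear part has full rank, one further booking identifies the delay coefficient almost surely, because arrival times have a density.

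We write $\mathbf I$ for the identity, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the semidefinite order.

### 3.2. Benchmarks

In the bilinear model, define the *strengths* of demand and capacity by
$$\rho_x=\min_{F\subsetneq\mathbb R^M}\frac{\sum_{i:\,x_i\notin F}\lambda_i}{M-\dim F},\qquad \rho_y=\min_{F\subsetneq\mathbb R^N}\frac{\sum_{j:\,y_j\notin F}c_j}{N-\dim F},$$
where $F$ ranges over proper subspaces. Let
$$K^*=\max\{N/\rho_x,\ M/\rho_y\}.$$

**Lemma 1.** *If $K\le(1-\epsilon)K^*$, the probability that some assignment of the customers to the slots of the first $K$ cycles makes $G$ nonsingular is at most $e^{-\epsilon^2N/2}$.*

*Proof.* Suppose that $K^*=N/\rho_x$, and let $F$ attain $\rho_x$, with codimension $q$. Customers with features in $F$ produce vectors in $F\otimes\mathbb R^N$, which has codimension $qN$. So at least $qN$ other customers must arrive. Their number is Poisson with mean $Kq\rho_x\le(1-\epsilon)qN$. By the Chernoff bound, it reaches $qN$ with probability at most $e^{qN(\epsilon+\ln(1-\epsilon))}\le e^{-\epsilon^2N/2}$.

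If $K^*=M/\rho_y$, the same argument calls for $qM$ slots with features outside $F$. There are only $Kq\rho_y<qM$ of them. □

Our second benchmark is a fluid plan, and it applies to any feature map.

**Definition 1.** A *plan* is a family of routing probabilities $p_s(\omega)\ge0$ with $\sum_sp_s(\omega)\le1$ and $\int p_s\,d\lambda\le1$, whose information matrix
$$\Sigma=\sum_s\int p_s\,z_sz_s^\top\,d\lambda$$
is nonsingular. With $\tilde z_s=\Sigma^{-1/2}z_s$, the shares of a customer and of a slot in this information are
$$B_\omega=\sum_sp_s(\omega)\tilde z_s(\omega)\tilde z_s(\omega)^\top,\qquad E_s=\int p_s\,\tilde z_s\tilde z_s^\top\,d\lambda .$$
The plan has *lag* $\kappa$ and *spread* $n$ if, for all $\omega$ and $s$,
$$\operatorname{tr}B_\omega,\ \operatorname{tr}E_s\le\kappa,\qquad \|B_\omega\|,\ \|E_s\|\le\kappa/n,\qquad p_s(\omega)\le1/n.\tag{1}$$

The lag bounds the statistical leverage of one customer or one slot. The spread says that no single direction takes more than a fraction $1/n$ of this bound. A plan with lag $\kappa$ also has every larger lag. Section 7 shows that the bilinear model always admits a plan with spread $\min\{M,N\}$ and lag arbitrarily close to $K^*$.

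## 4. Overview of Algorithm and Main Results

### 4.1. Inventory algorithm

The algorithm keeps a positive definite matrix $X$, an inventory of information that starts with a fictitious stock. Each cycle withdraws the planned information and deposits the information actually collected. If the inventory falls below a floor in some direction, the algorithm borrows the shortfall.

The planned probability of each pairing is multiplied by roughly $1+z^\top X^{-1}z$, which favors directions where stock is low. We show that the total loan stays small and that the increased probabilities remain feasible.

### 4.2. Main results

Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, and put $\ell=\ln(4K\Lambda S/\delta)$. Let $C=2\cdot9^5$, a constant that we have not tried to optimize.

**Theorem 1 (length).** *Consider the bilinear model.*

*(a) If $K\le(1-\epsilon)K^*$, then even with hindsight, $G$ can be made nonsingular with probability at most $e^{-\epsilon^2N/2}$.*

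*(b) If $(1-\epsilon)K>K^*$ and $\min\{M,N,K/3\}\ge C\epsilon^{-5}\ell^2$, then an online algorithm makes $G$ nonsingular with probability at least $1-\delta$.*

Thus the shortest exploration phase has $(1+o(1))K^*$ cycles whenever $\min\{M,N,K^*\}/\ln^2(K^*\Lambda S)\to\infty$.

**Theorem 2 (accuracy).** *Take any feature map and any plan with lag $\kappa<(1-\epsilon)K$ and spread $n$. If $\min\{n,\kappa\}\ge C\epsilon^{-5}\ell^2$, then with probability at least $1-\delta$, Algorithm 1 collects*
$$G\succeq\Big(\sqrt{(1-\epsilon)K}-\sqrt\kappa\Big)^2\,\Sigma .$$

So the accuracy that the plan promises after $k$ fluid cycles is achieved, in all directions at once, after $(\sqrt k+\sqrt\kappa)^2/(1-\epsilon)$ real cycles. This curve is sharp at every ratio $K/\kappa>1$.

**Theorem 3 (sharpness).** *For each $m$ there is a bilinear instance with $\Lambda=S=m$, and a plan with $\Sigma=\mathbf I$ and $\kappa=n=m$, with the following property. Fix $r>1$ and let $K=\lceil rm\rceil$. With probability tending to one as $m\to\infty$, every assignment, even one made with hindsight, satisfies*
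$$\lambda_{\min}(G)\le(1+\epsilon)(\sqrt K-\sqrt\kappa)^2 .$$

## 5. Exploration Subroutine

This section proves Theorem 2.

### 5.1. Precise steps

Set
$$\eta=\frac\epsilon9,\quad h=\sqrt{\frac{\kappa}{(1-\epsilon)K}},\quad\theta=(1-6\eta)(1-h),\quad H=\frac{\kappa}{(1-6\eta)h},\quad\mu=\frac{\eta^2H}{\ell}.$$
Here $\theta$ scales down the plan, $H$ is the initial stock, and $\mu$ is the floor.

The size hypothesis now reads $\min\{n,\kappa\}\ge2\ell^2/\eta^5$. Since $d=\int\operatorname{tr}B_\omega\,d\lambda\le K\Lambda$, we have $\ell\ge1$. Direct substitution gives
$$\theta+\kappa/H=1-6\eta,\qquad\kappa\le H,\qquad(1+3\eta)H\le hK,\qquad\mu\ge1+1/\eta .\tag{2}$$

Throughout this section we replace each $z$ by $(\theta\Sigma)^{-1/2}z$. In these coordinates,
$$B_\omega=\sum_s\theta p_s(\omega)z_s(\omega)z_s(\omega)^\top,\qquad E_s=\int\theta p_s\,z_sz_s^\top d\lambda,\qquad\sum_sE_s=\mathbf I .$$

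**Algorithm 1 (Inventory).** Set $X_1=H\mathbf I$. In cycle $k=1,\dots,K$:

1. Borrow $D_k=(\mu\mathbf I-X_k)^+$, the positive part in the spectral sense. Set $R_k=(X_k+D_k-\mathbf I)^{-1}$.
2. For each slot, define
$$\pi_s(\omega)=(1+\eta)\,\theta p_s(\omega)\big(1+z_s(\omega)^\top R_kz_s(\omega)\big),\qquad\Gamma_s(t)=\sum_i\int_0^t\pi_s(i,u)\lambda_i(u)\,du .$$
If $\Gamma_s(1)>1-2\eta$ for some $s$, halt.
3. When $\omega=(i,t)$ arrives, give each empty slot $s$ an interval of length $\pi_s(\omega)/(1-\Gamma_s(t))$. Lay these intervals end to end, starting at $0$. Draw $\xi$ uniformly from $[0,1]$ and book the slot whose interval contains $\xi$. If there is none, reject the customer.
4. Set $X_{k+1}=X_k+D_k-\mathbf I+\sum zz^\top$, summing over the bookings of the cycle.

Each cycle needs one eigendecomposition, together with the quadratic forms in step 2. Since $X_k+D_k\succeq\mu\mathbf I$, every $X_k$ is positive definite, and (2) gives
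$$\|R_k\|\le2/\mu,\qquad R_k\preceq(1+\eta)X_k^{-1}.\tag{3}$$

### 5.2. An ideal process

The intervals in step 3 may extend beyond $1$. We first analyze a process in which this does no harm.

Generate points $(i,t,\xi)$ from a Poisson process with intensity $\lambda_i(t)\,dt\,d\xi$, where now $\xi\in[0,\infty)$. The points with $\xi\le1$ are the real customers with their uniform draws. Call the other points *phantoms*. The *ideal process* applies Algorithm 1 to all points. It agrees with the real process unless it books a phantom.

**Lemma 2.** *In the ideal process, condition on the history before a cycle that passes the test in step 2. The contents of the slots of that cycle are independent. Slot $s$ receives customer $\omega$ with density $\pi_s(\omega)$ with respect to $\lambda$, and is otherwise empty. It is still empty at time $t$ with probability $1-\Gamma_s(t)$.*

*Proof.* An empty slot $s$ is filled by type $i$ at rate $\lambda_i(t)\pi_s(i,t)/(1-\Gamma_s(t))$. This rate does not depend on the other slots, and no two slots fill at once. The slots are therefore independent Markov processes. The probability that $s$ is empty at time $t$ is $\exp(-\int_0^t\Gamma_s'/(1-\Gamma_s))=1-\Gamma_s(t)$. Multiplying by the rate gives the density. □

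### 5.3. Control of the inventory

For the ideal process, define
$$V_k=X_k^{-1}+\mu^{-2}\sum_{l<k}D_l,\qquad k=1,\dots,K+1,$$
and keep $V_k$ constant after a halt. This one matrix controls both the routing probabilities and the loan.

We use a consequence of Lieb's concavity theorem (Tropp 2012, Corollary 3.3). For a fixed symmetric matrix $W$ and a bounded random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}\exp(W+Z)\le\operatorname{tr}\exp\big(W+\ln\mathbb Ee^{Z}\big).\tag{4}$$
We also use that $\operatorname{tr}\exp$ is monotone in the semidefinite order.

**Lemma 3.** *Let $\mathcal T$ be either the identity map on $d\times d$ matrices, or the scalar map $V\mapsto\operatorname{tr}(QV)$ for a fixed $0\preceq Q\preceq\mathbf I$. Let $d_{\mathcal T}$ be $d$ or $1$, respectively. With probability at least $1-d_{\mathcal T}e^{-\ell}$,*
$$\|\mathcal T(V_k)\|\le\frac{\|\mathcal T(\mathbf I)\|}{H}+\frac{2\ell}{\eta\mu}\qquad\text{for all }k\le K+1 .$$

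*Proof.* Put $\tau=\eta\mu/2$ and $\Phi(V)=\operatorname{tr}\exp(\tau\mathcal T(V))$. We show that $\Phi(V_k)$ is a supermartingale. Consider a cycle $k$ that passes the test.

*Borrowing.* For $0<x\le\mu$ we have $1/\mu+(\mu-x)/\mu^2\le1/x$. Applying this to the eigenvalues of $X_k$ gives
$$(X_k+D_k)^{-1}+\mu^{-2}D_k\preceq X_k^{-1}.\tag{5}$$

*One slot at a time.* Let $\zeta_s$ be the feature vector collected in slot $s$, with $\zeta_s=0$ if the slot stays empty. For $s=0,\dots,S$, define
$$A_s=X_k+D_k+\sum_{s'\le s}\big(\zeta_{s'}\zeta_{s'}^\top-E_{s'}\big),\qquad W_s=A_s^{-1}+\mu^{-2}\sum_{l\le k}D_l .$$
Then $W_0\preceq V_k$ by (5), and $W_S=V_{k+1}$.

Fix $s\ge1$, and condition on the earlier cycles and on $\zeta_1,\dots,\zeta_{s-1}$. Since $A_{s-1}-E_s\succeq X_k+D_k-\mathbf I$, the matrix $\bar R=(A_{s-1}-E_s)^{-1}$ satisfies $0\prec\bar R\preceq R_k$. Put
$$P=\bar RE_s\bar R,\qquad Y=\frac{\bar R\zeta_s\zeta_s^\top\bar R}{1+\zeta_s^\top R_k\zeta_s}.$$

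The inequality $(\mathbf I+B)^{-1}\succeq\mathbf I-B$, applied to $B=\bar R^{1/2}E_s\bar R^{1/2}$, gives $A_{s-1}^{-1}\succeq\bar R-P$. The Sherman–Morrison formula and $\bar R\preceq R_k$ give $A_s^{-1}\preceq\bar R-Y$. Hence
$$W_s\preceq W_{s-1}+P-Y.\tag{6}$$

By Lemma 2, the factor $1+z^\top R_kz$ in $\pi_s$ cancels the denominator of $Y$, so that
$$\mathbb EY=(1+\eta)\bar R\Big(\int\theta p_s\,z_sz_s^\top d\lambda\Big)\bar R=(1+\eta)P.\tag{7}$$

*The exponential moment.* By (3),
$$\operatorname{tr}Y\le\|\bar R\|\,\frac{\zeta_s^\top\bar R\zeta_s}{1+\zeta_s^\top R_k\zeta_s}\le\frac2\mu .$$
For either choice of $\mathcal T$, the spectrum of $\tau\mathcal T(Y)$ therefore lies in $[0,\eta]$. On this interval, $e^{-x}\le1/(1+x)\le1-x/(1+\eta)$. Using $\ln x\le x-1$ and (7), we obtain
$$\ln\mathbb Ee^{-\tau\mathcal T(Y)}\preceq-\frac{\tau\,\mathcal T(\mathbb EY)}{1+\eta}=-\tau\mathcal T(P).$$
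Together with (4) and (6), this shows that the conditional expectation of $\Phi(W_s)$ is at most $\Phi(W_{s-1})$.

Chaining over $s$ shows that $\Phi(V_k)$ is a nonnegative supermartingale. It starts at a value no larger than $d_{\mathcal T}e^{\tau\|\mathcal T(\mathbf I)\|/H}$, and it dominates $e^{\tau\|\mathcal T(V_k)\|}$. The maximal inequality for nonnegative supermartingales gives the claim, because $\ell/\tau=2\ell/(\eta\mu)$. □

### 5.4. The bounds

**Lemma 4.** *The ideal process halts with probability at most $Se^{-\ell}$. It books a phantom with probability at most $2K\Lambda Se^{-\ell}$.*

*Proof.* Let $B$ be one fixed matrix among the $E_s$ and $B_\omega$. Apply Lemma 3 with $Q=(n/\kappa)B$. With probability at least $1-e^{-\ell}$, for all $k$,
$$\operatorname{tr}(BV_k)\le\frac\kappa H\Big(1+\frac{2\ell^2}{\eta^3n}\Big)\le(1+\eta)\frac\kappa H .$$
By (3), $R_k\preceq(1+\eta)V_k$. So on this event, (2) gives
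$$(1+\eta)\big(\theta+\operatorname{tr}(BR_k)\big)\le(1+\eta)^3(1-6\eta)\le1-2\eta .\tag{8}$$
For $B=E_s$, the left side of (8) is at least $\Gamma_s(1)$. A union bound over the slots proves the first claim.

For the second claim, fix a cycle $k$ and a customer $\omega=(i,t)$. Let $L_k(\omega)=\sum_sU_s$ be the total length of her intervals, where
$$U_s=\frac{\pi_s(\omega)\,\mathbf 1\{s\text{ is empty just before }t\}}{1-\Gamma_s(t)} .$$
Set $L_k(\omega)=0$ after a halt.

Condition on the history before the cycle, and suppose that the test is passed. By Lemma 2, the $U_s$ are independent with means $\pi_s(\omega)$. We have $\theta p_s(\omega)\|z_s(\omega)\|^2\le\|B_\omega\|\le\kappa/n$ and $\kappa/\mu\le\ell/\eta^2$. Hence (1) and (3) give
$$U_s\le\frac{1+\eta}{2\eta n}\Big(1+\frac{2\ell}{\eta^2}\Big)\le\frac{2\ell}{\eta^3n}\le b,\qquad\text{where }b=\frac{\eta^2}{\ell}.$$

If (8) holds in this cycle for $B=B_\omega$, the means sum to at most $1-2\eta$. The Chernoff bound with exponent $\eta/b$ then bounds the conditional probability of $L_k(\omega)>1$ by
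$$\exp\Big(\frac{(e^\eta-1)(1-2\eta)-\eta}{b}\Big)\le e^{-\eta^2/b}=e^{-\ell}.$$
Unconditionally, therefore, $\mathbb P(L_k(\omega)>1)\le2e^{-\ell}$. Also $L_k(\omega)\le S$ always. Since $L_k(\omega)$ is determined before time $t$, the expected number of booked phantoms is
$$\sum_{k=1}^K\int\mathbb E\big(L_k(\omega)-1\big)^+\,d\lambda(\omega)\le2K\Lambda Se^{-\ell}.\qquad\square$$

*Proof of Theorem 2.* Exclude the two events in Lemma 4, and the failure of Lemma 3 for the identity map. Since $1\le d\le K\Lambda$, their total probability is at most
$$(S+2K\Lambda S+d)e^{-\ell}\le4K\Lambda Se^{-\ell}=\delta .$$
The real and ideal processes now agree, and both complete all $K$ cycles. By Lemma 3,
$$\Big\|\sum_{k\le K}D_k\Big\|\le\mu^2\|V_{K+1}\|\le\frac{\mu^2}H+\frac{2\mu\ell}\eta\le3\eta H .$$
Summing step 4 over the cycles gives
$$0\prec X_{K+1}=(H-K)\mathbf I+\sum_{k\le K}D_k+G .$$
By (2), $G\succeq(K-(1+3\eta)H)\mathbf I\succeq(1-h)K\mathbf I$. In the original coordinates this reads
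$$G\succeq\theta(1-h)K\,\Sigma\succeq(1-\epsilon)K(1-h)^2\,\Sigma=\Big(\sqrt{(1-\epsilon)K}-\sqrt\kappa\Big)^2\Sigma .\qquad\square$$

## 6. Lower bounds

### 6.1. Lower bound for any algorithm

The instance in Theorem 3 has $M=N=J=m$, with $y_j=e_j$ and $c_j=1$. The customer types are the $2^m$ vectors in $\{-1,1\}^m$, each with rate $m2^{-m}$.

The uniform plan $p_s=1/m$ has
$$\Sigma=\mathbf I,\qquad B_\omega=\tfrac1m x_ix_i^\top\otimes\mathbf I,\qquad E_s=\mathbf I\otimes e_se_s^\top .$$
So it has lag and spread $m$, and Theorem 2 applies for large $m$. Appendix A shows that no choice of $K$ of the arriving customers does better, even for a single resource.

### 6.2. Lower bounds for simple rules

Call a rule *static* if it routes customers independently, with probabilities that depend only on type and time. The subroutine of Pan et al. is static. The *greedy* rule books each customer into a uniformly random empty slot among those that raise the rank of $G$.

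**Proposition 1.** *Each of the following holds on some bilinear instance with $M=N=K^*=m$, as $m\to\infty$.*

*(a) Every static rule needs at least $(1-o(1))K^*\ln(MN)$ cycles to reach full rank with probability $1/2$.*

*(b) The greedy rule needs at least $(1+1/e-o(1))K^*$ cycles.*

The proof is in Appendix B. On both instances, Theorem 1 gives $(1+o(1))K^*$.

## 7. Optimal length of exploration

To prove Theorem 1, we need a plan whose lag is close to $K^*$. The next lemma is a form of the scaling theorem of Barthe (1998) and Forster (2002). Appendix C gives a direct proof.

**Lemma 5.** *For every $0<\rho<\rho_x$ there are weights $u_i>0$ such that $\Sigma_x=\sum_i\lambda_iu_ix_ix_i^\top$ satisfies $u_ix_i^\top\Sigma_x^{-1}x_i\le1/\rho$ for all $i$.*

*Proof of Theorem 1.* Part (a) is Lemma 1. For (b), choose $\kappa$ with $\max\{K^*,K/3\}<\kappa<(1-\epsilon)K$.

Apply Lemma 5 to the customers with $\rho=N/\kappa$. Apply it also to the resources, with $c_j$ in place of $\lambda_i$ and $\rho=M/\kappa$. This gives weights $v_j$ and $\Sigma_y=\sum_jc_jv_jy_jy_j^\top$.

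Set $p_s(i,t)=u_iv_{j(s)}$. Multiplying all $u_i$ by a small constant preserves the conclusion of Lemma 5. It also makes $p$ a plan with $p_s\le1/\min\{M,N\}$.

This plan has $\Sigma=\Sigma_x\otimes\Sigma_y$. With $\tilde x_i=\Sigma_x^{-1/2}x_i$ and $\tilde y_j=\Sigma_y^{-1/2}y_j$,
$$B_\omega=u_i\tilde x_i\tilde x_i^\top\otimes\mathbf I_N,\qquad E_s=\mathbf I_M\otimes v_{j(s)}\tilde y_{j(s)}\tilde y_{j(s)}^\top .$$
Both traces are at most $\kappa$. The norms are at most $\kappa/N$ and $\kappa/M$, respectively. So the plan has lag $\kappa$ and spread $\min\{M,N\}$, and Theorem 2 gives $G\succ0$ with probability at least $1-\delta$. □

Some size condition is necessary. Take $M$ coordinate customer types of rate one, and $N=\lfloor\ln M\rfloor$ coordinate resources of capacity $M$. Then $K^*=N$. In $2K^*$ cycles, each type independently has fewer than $N$ arrivals with probability at least $e^{-(1-\ln2+o(1))N}$, which is much larger than $1/M$. So with high probability full rank is impossible even at $K=2K^*$. We leave open whether $\ell^2$ can be replaced by $\ell$ in Theorems 1 and 2.

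## References

Bai, Z. D., Y. Q. Yin. 1993. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

Batson, J., D. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bollen, G., J. Draisma. 2015. An online version of Rota's basis conjecture. *J. Algebraic Combin.* 41.

Călinescu, G., C. Chekuri, J. Vondrák. 2009. Disjoint bases in a polymatroid. *Random Structures Algorithms* 35.

Chandrasekaran, K., C. Chekuri, W. Zhu. 2025. Online disjoint spanning trees and polymatroid bases. arXiv:2503.19999.

Chkifa, A., M. Dolbeault. 2024. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.* 62. arXiv:2306.07435.

Cohen, I. R., D. Wajc. 2018. Randomized online matching in regular graphs. *Proc. SODA*.

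Dereziński, M., M. Warmuth, D. Hsu. 2022. Unbiased estimators for random design regression. *J. Mach. Learn. Res.* 23.

Edmonds, J. 1965. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B.

Ezeunala, E., H. Jiang. 2026. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Jadbabaie, A., A. Saberi, S. Sra. 2026. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

Marchenko, V., L. Pastur. 1967. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.

Marcus, A., D. Spielman, N. Srivastava. 2015. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

Lee, Y. T., H. Sun. 2018. Constructing linear-sized spectral sparsification in almost-linear time. *SIAM J. Comput.* 47.

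Montgomery, R., L. Sauermann. 2025. Asymptotically-tight packing and covering with transversal bases in Rota's basis conjecture. arXiv:2508.05601.

Pan, X., J. Song, J. Zhao, V.-A. Truong. 2020. Online contextual learning with perishable resources allocation. *IISE Trans.* 52.

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zanette, A., K. Dong, J. Lee, E. Brunskill. 2021. Design of experiments for stochastic contextual linear bandits. arXiv:2107.09912.

## Appendix A: Proof of Theorem 3

Let $U$ be a $K\times m$ matrix of independent uniform signs, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $U/\sqrt m$. We use two published facts.

- If $K/m\to r>1$, the expected empirical law of the $\sigma_l$ converges weakly to a law with support $[\sqrt r-1,\sqrt r+1]$ (Marchenko and Pastur 1967).
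- If $F$ is convex and 1-Lipschitz in the Frobenius norm, then $\mathbb P(|F(U)-\mathbb EF(U)|\ge v)\le C_1e^{-v^2/C_1}$ for an absolute constant $C_1$ (Talagrand 1995).

For $a\ge0$, put
$$F_a(U)=\sum_l(\sigma_l-a)^+=\max_{0\le q\le m}\Big(\sum_{l\le q}\sigma_l-qa\Big).$$
For $q\ge1$, the sum of the $q$ largest singular values of $U$ is a norm, and it is at most $\sqrt m$ times the Frobenius norm. So $F_a$ is convex and 1-Lipschitz.

Fix $a>\sqrt r-1$ and let
$$F=\sum_l(a-\sigma_l)^+=ma-F_0+F_a .$$
By the first fact, $\mathbb EF/m$ has a positive limit. By the second, applied to $F_0$ and $F_a$,
$$\mathbb P(\sigma_m\ge a)=\mathbb P(F=0)\le e^{-\Omega(m^2)}.$$

In the instance of Section 6.1, at most $2Km$ customers arrive with probability tending to one. Regard their features as the first terms of a sequence of $2Km$ independent sign vectors. This sequence has at most $(2Km)^K=e^{O(m\ln m)}$ subsets of size $K$. By a union bound, with probability tending to one, the Gram matrix of every such subset has smallest eigenvalue below $a^2m$.

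Under any assignment, $G$ is block diagonal with one block per resource. Each resource sees at most $K$ customers, so its block is dominated by one of these Gram matrices. Hence $\lambda_{\min}(G)<a^2m$. Taking $a$ close enough to $\sqrt r-1$ proves the theorem. □

## Appendix B: Proof of Proposition 1

In both instances $J=m$, $y_j=e_j$ and $c_j=1$, so $\rho_y=1$. The arrival rates are constant.

(a) Take $x_i=e_i$ and $\lambda_i=1$ for $i\le m$. Then $\rho_x=1$, and full rank requires every pair $(i,j)$. Under a static rule, the numbers of type-$i$ customers routed to resource $j$ are independent Poisson variables. Their means $\nu_{ij}$ sum to at most $Km$. By Jensen's inequality, the probability that all of them are positive is at most
$$\exp\Big(-\sum_{i,j}e^{-\nu_{ij}}\Big)\le\exp\big(-m^2e^{-K/m}\big).$$
This is below $1/2$ whenever $K\le m\ln(m^2)$.

(b) Fix a hyperplane $F_0\subset\mathbb R^m$. Take $m^5$ *common* types in $F_0$, with equal rates summing to $m$. Take $m^5$ *rare* types outside $F_0$, with equal rates summing to $1$. Choose the features generically, so that any $m-1$ of them are independent, and so are any $m$ that include a rare one.

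The rate outside $F_0$ is $1$. Every other proper subspace contains at most $m-1$ types, so the rate outside it is at least $m$. Thus $\rho_x=1$ and $K^*=m$.

With probability $1-O(1/m)$, no type arrives twice in the first $m-1$ cycles. During these cycles, each resource has seen at most $m-2$ customers before any booking, so every arrival raises the rank at every empty slot. The greedy rule therefore agrees with the rule that ignores features and books a uniformly random empty slot.

Under the latter rule, given the arrival times and bookings, each customer is rare independently with probability $1/(m+1)$. The resources thus independently miss all rare customers, each with probability at least $(1-1/(m+1))^{m-1}\ge1/e$.

So with probability tending to one, at least $(1/e-o(1))m$ resources still need a rare customer after cycle $m-1$. Rare customers arrive at rate one, so at least $(1/e-o(1))m$ further cycles are required. □

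## Appendix C: Proof of Lemma 5

For $w\in[0,\infty)^I$, define
$$\Psi(w)=\ln\det\Big(\sum_i\lambda_ie^{-w_i}x_ix_i^\top\Big)+\frac1\rho\sum_i\lambda_iw_i .$$

Choose a basis $\mathcal B$ from the $x_i$ greedily, in increasing order of $w_i$. Let $F_t=\operatorname{span}\{x_i:w_i\le t\}$. Exactly $M-\dim F_t$ members of $\mathcal B$ have $w_i>t$, and every type outside $F_t$ has $w_i>t$. The definition of $\rho_x$ therefore gives
$$\sum_{i\in\mathcal B}w_i=\int_0^\infty(M-\dim F_t)\,dt\le\frac1{\rho_x}\int_0^\infty\sum_{i:\,w_i>t}\lambda_i\,dt=\frac1{\rho_x}\sum_i\lambda_iw_i .$$

Keep only the terms of $\mathcal B$ inside the determinant. Since there are finitely many bases, this gives
$$\Psi(w)\ge\text{const}+\Big(\frac1\rho-\frac1{\rho_x}\Big)\sum_i\lambda_iw_i .$$
So $\Psi$ attains its minimum on $[0,\infty)^I$. At a minimizer every partial derivative is nonnegative. With $u_i=e^{-w_i}$, this says that
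$$-\lambda_iu_ix_i^\top\Sigma_x^{-1}x_i+\lambda_i/\rho\ge0,$$
which is the claim. By the Cauchy–Binet formula $\Psi$ is convex, so the weights solve a convex program. □
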